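\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{teo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\qed}{\hfill $\square$}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{{\cal G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\title{Query Complexity of Approximate Linear Programming: \\
Fewer than $\sqrt{m}$ Pricing Passes \\ with Polynomially Many Column Reads}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a linear program with $m$ equality constraints and $n$ variables
whose matrix $A$ is accessed in two ways: by products $A^T u$ (pricing
passes) and by reading single columns. The data and an optimal dual solution
are assumed to be bounded by one. For every fixed $\eta>0$ we show that a
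randomized algorithm can find an $\eps$-feasible, $\eps$-optimal dual
solution with $m^{3-\sqrt7+\eta}\log^{{\cal O}(1)}(mn/\eps)$ passes and
${\cal O}(m^4\log^4(mn/\eps))$ column reads. The exponent $3-\sqrt7$ is below
$0.355$, whereas the best interior point methods give the exponent $1/2$.
This is a bound on accesses to $A$ only. The computation between accesses is
exact and unrestricted, and the algorithm is obtained by a minimax argument.
\end{abstract}

\noindent {\it Keywords:} Linear Programming, Matrix-Free Methods, Inexact
Pricing, Query Complexity, Worst-case Complexity Analysis.

\parindent 0pt \parskip 8pt

\section{Introduction}

Interior point methods (IPMs) give the best known iteration bounds for
general linear programming. For a problem with $n$ variables and $m \le n$
equality constraints, path following needs
${\cal O}(\sqrt n\log(1/\eps))$ iterations \cite{Renegar}. The weighted
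method of Lee and Sidford \cite{LS} replaces $\sqrt n$ by $\sqrt m$, up to
logarithmic factors.

When the matrix $A$ is very large or is available only as an operator
\cite{G-mf}, the natural measure of work is the number of times it has to be
applied. Gondzio \cite{G-inexact} asked how much inaccuracy an IPM can bear.
He showed that a constant relative error in the complementarity block of the
Newton system leaves the classical iteration bounds unchanged. The
feasibility blocks remain exact in his analysis. In particular every
iteration evaluates $\Delta s=-A^T\Delta y$, so it prices all $n$ columns at
least once. However cheap the linear solver becomes, the number of such
{\it passes} cannot fall below the number of iterations.

We ask whether the pricing can be inexact as well. The results of earlier
passes can be stored and used to estimate how the slacks change. A few
suspicious columns can then be inspected individually. The question is
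whether this reduces the number of passes by a power of $m$.

Several earlier results fit this setting. Clarkson's reweighting algorithm
\cite{Clarkson} makes ${\cal O}(m\log n)$ passes and inspects
${\cal O}(m^2)$ columns after each of them. The method of \cite{LS} makes
about $\sqrt m$ passes per digit of accuracy. Apers and Gribling \cite{AG}
approximate its Newton steps by sampling constraints on a quantum computer,
with the same iteration count. For matrix games at low accuracy, Karmarkar,
O'Carroll and Sidford \cite{KOS} learn a model of the matrix while solving
the game and need about $\eps^{-2/3}$ products. Kornowski and Shamir
\cite{KS} prove that this is optimal for deterministic algorithms. Their
``one-sided oracle'' consists of exactly our two operations, charged equally.
We know of no published method whose number of passes is polylogarithmic in
$n/\eps$ and has an exponent of $m$ below $1/2$.

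In this paper we obtain every exponent above $3-\sqrt7=0.3542\ldots$
(Theorem~\ref{main}). The result concerns approximate dual solutions of
normalized problems. It allows randomization, about $m^4$ column reads, and
unlimited computation on the information gathered. It is therefore of
interest when $n$ is much larger than $m^4$.

The proof has three parts. First we suppose that the problem is drawn from a
known distribution, and we follow the conditional mean of a solution as
columns are revealed. This mean is a martingale and takes the place of the
central path. Next we show that stored passes either give good slack
estimates or leave a family of undetectable test constraints. Finally we use
these test constraints to show that the martingale can move fast only in a
subspace of small dimension, which is treated recursively.

We borrow several tools. The passage from distributions to the worst case is
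Yao's principle \cite{Yao}; it was used to prove an upper bound in convex
optimization by Bubeck et al.\ \cite{BDKP}. The doubling of weights is
Clarkson's. The norm and inner product estimators come from Indyk
\cite{Indyk} and from Alon, Matias and Szegedy \cite{AMS}. Decoding by
consistency with a convex body is standard in compressed sensing
\cite{Donoho}.

Section~\ref{Back} defines the model and fixes the parameters.
Section~\ref{Compl} contains the algorithm and its analysis.
Section~\ref{Prac} discusses the limits of the result, and
Section~\ref{Concl} concludes.

\section{Passes and column reads: background}
\label{Back}

We consider the primal-dual pair
\[
 \min\{c^Tx : Ax=b,\ x\ge0\}, \qquad \max\{b^Ty : A^Ty\le c\},
\]
where $A\in\R^{m\times n}$ has arbitrary real entries and columns $A_i$. The
vectors $b$ and $c$ are given. A {\it pass} returns $A^Tu$ for a chosen
$u\in\R^m$. A {\it read} returns a chosen column $A_i$. Everything else is
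free. With $\|\cdot\|$ the Euclidean norm, we assume that
\begin{equation}
 \|A_i\|\le1,\quad |c_i|\le1,\quad \|b\|\le1,\quad
 \mbox{and some dual optimum has norm at most } 1. \label{norm}
\end{equation}
For $\eps\in(0,1/10)$, an {\it $\eps$-solution} is a vector $y$ with
$A_i^Ty\le c_i+\eps$ for all $i$ whose objective is at least the optimal
value minus $\eps$. We write $L=\ln(mn/\eps)$.

{\bf A finite homogeneous problem.}
Append the constraint $b^Ty\ge\omega$ and bisect on $\omega$. Any candidate
can be checked by one pass. So it suffices to treat a system $A^Ty\le c$
which has a solution in the unit ball, and to satisfy it within
${\cal O}(\eps)$ with probability at least $2/3$. The bisection and the
repetitions need ${\cal O}(L^2)$ runs, each cut off at its budget.

Let $\G$ consist of the vectors $(y,1)/3$ with $\|y\|\le1$ and with all
coordinates of $y$ multiples of $\eps/(2m)$. Put
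$a_i^0=(-A_i,\,c_i+\eps)/3$, and let $a_i$ be $a_i^0$ rounded towards zero to
multiples of $(\eps/mn)^{20}$. From now on $m$ and $n$ denote the dimensions
of this homogeneous system. All these vectors lie in the unit ball, and
$\ln|\G|={\cal O}(mL)$. Rounding a solution gives $y^*\in\G$ with
$a_i^Ty^*\ge0$ for all $i$. It is enough to find
\begin{equation}
 y\in\operatorname{conv}\G \quad\mbox{with}\quad a_i^Ty\ge-3\eps
 \quad \forall i. \label{goal}
\end{equation}
An {\it instance} is a list $(a_1,\dots,a_n)$ for which such a $y^*$ exists.
There are finitely many instances, and we fix one $y^*$ for each. Passes act
on the unrounded vectors $a_i^0$; we account for this in
Section~\ref{Sim}.

{\bf Parameters.}
Put $\gamma=3-\sqrt7$ and $\alpha=1/\gamma=(3+\sqrt7)/2$. These numbers
satisfy
\begin{equation}
 2\alpha+\gamma=6, \qquad \alpha(2\alpha-5)+1=\alpha. \label{expo}
\end{equation}
Fix $\eta\in(0,1/2)$. We write $f\lesssim g$ if $f\le L^Cg$ for a constant
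$C$ depending only on $\eta$. Let $r$ be the least power of two which is at
least $m^{\eta/20}L^{C_0}$. The constants in $\lesssim$ will not depend on
$C_0$. We choose $C_0$ last, so large that every factor hidden by $\lesssim$
is at most $r^{1/4}$.

Our target is $r^{20}m^\gamma$ passes. Since $m$ passes recover the whole
matrix, we may assume that $r^{20}m^\gamma<m$. In particular $m$ is large and
$L\le m$. Let
\[
 T_j=r^j,\qquad J=\min\{j: T_j^\alpha\ge m\},\qquad
 \delta=(\eps/m)^{10},\qquad \Gamma=2^{r^3}.
\]
Then $J$ is bounded in terms of $\eta$, and $T_J\le rm^\gamma$.

For $H\succ0$ we write $\|z\|_H^2=z^THz$, and $\dist_H$ for the corresponding
distance. For $\Psi\succeq0$ we write $\|\Psi\|_H$ for the largest eigenvalue
of $\Psi H$.

\section{Worst-case complexity results}
\label{Compl}

\subsection{Estimating slacks from stored passes}

We want to estimate $u^Tz$ with error ${\cal O}(\|z\|_H)$, where $u$ is a
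scaled column and $H$ is as small as possible. If $\|u\|\le1/\eps$, the
estimate zero achieves this for $H_0=\eps^{-2}I$.

A {\it body} is a compact convex set $B=-B$ in the ball of radius $1/\eps$. A
{\it refinement} of $H$ with body $B$ and size $\kappa\ge1$ replaces $H$ by
$H^+=(H^{-1}+Q)^{-1}$. Here we require $0\preceq Q\preceq H^{-1}$, and there
must be a finitely supported probability measure $\zeta$ on $\{\|z\|_H=1\}$
such that
\begin{equation}
 p^TQp\ \le\ \kappa+\Gamma\int\big((p^Tz)^2-1\big)_+\,d\zeta(z)
 \qquad\forall p\in B. \label{refine}
\end{equation}
Thus a vector of $B$ which the old estimates cannot distinguish from zero has
a small $Q$-norm. After at most $r^2$ refinements of $H_0$ we have
\begin{equation}
 p^TH^{-1}p\le2^{r^2}\le\delta\Gamma
 \qquad\mbox{whenever } \|p\|\le1/\eps. \label{crude}
\end{equation}

\begin{lem}
\label{decode}
Let $H$ arise from $H_0$ by at most $r^2$ refinements. For each refinement
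draw ${\cal O}(\kappa r^5)$ independent standard Gaussian vectors $g$. Let
$u$ be a fixed vector lying in all the bodies, and let $z$ be fixed. From the
numbers $u^TQ^{1/2}g$ one can estimate $u^Tz$ with error at most $2\|z\|_H$,
with probability at least $1-2^{-r}$.
\end{lem}

{\bf Proof:}
We construct an estimator $e_s$ after $s$ refinements, starting from $e_0=0$.
Call it accurate at $z$ if its error is at most $\sqrt{1+s/r^2}\,\|z\|_H$ for
the current $H$.

At the next refinement choose $\hat u\in B$ such that
$|\hat u^Tz-e_s(z)|\le2$ outside a set of $\zeta$-measure $\Gamma^{-3}$. Take
$\hat u=0$ if there is none. Call the refinement good if $u$ itself has this
property. In that case $p=(u-\hat u)/4$ lies in $B$, and $|p^Tz|\le1$ outside
a set of measure $2\Gamma^{-3}$. By (\ref{refine}) and (\ref{crude}),
$p^TQp\le\kappa+1$.

Given $z$, put $z_0=H^{-1}H^+z$ and $h=Q^{1/2}H^+z$. Then $z=z_0+Q^{1/2}h$
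and $\|z_0\|_H^2+\|h\|^2=\|z\|_{H^+}^2$. The observable variable
$((u-\hat u)^TQ^{1/2}g)(g^Th)$ has mean $(u-\hat u)^TQ^{1/2}h$. At a good
refinement its variance is at most $32(\kappa+1)\|h\|^2$. A median of means
of ${\cal O}(\kappa r^2\ln\Gamma)$ samples then has error at most $\|h\|/r$,
except with probability $\Gamma^{-4}$. Define $e_{s+1}(z)$ as this median
plus $\hat u^TQ^{1/2}h+e_s(z_0)$. By the Cauchy--Schwarz inequality it is
accurate whenever the median and $e_s(z_0)$ are.

By induction, for fixed $z$, the probability that the first $s$ refinements
are good and $e_s(z)$ is inaccurate is at most $s\Gamma^{-4}$. By Markov's
inequality, refinement $s+1$ is the first bad one with probability at most
$s/\Gamma$. Summing over $s\le r^2$ completes the proof.
\qed

The next lemma refines $H$ as far as possible on a subspace $D$. The
obstruction to further refinement is a random test vector $p\in B$, and we
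use it to represent the identity matrix. Averages over this randomness are
written $\langle\cdot\rangle$.

\begin{lem}
\label{frame}
Let $H$ arise from $H_0$ by at most $r^2/2$ refinements. Let $B$ be a body,
$\kappa\ge1$, and $D$ a subspace of dimension $d$. There are a matrix $H'$
obtained from $H$ by $\lesssim r$ refinements with body $B$ and size
$\kappa$, a random pair $(p,\psi)\in B\times\R^m$ and a matrix $W$ such that
\begin{align}
 I&=\langle\psi p^T\rangle+W, \label{F1}\\
 \|Wz\|_{H'}&\lesssim\dist_H(z,D)+\delta\|z\|_H\quad\forall z, \label{F2}\\
 \langle\|\psi\|_{H'}^2\rangle&\lesssim d^2/\kappa, \label{F3}\\
 \|\langle f\psi\psi^T\rangle\|_{H'}&\lesssim
   (d/\kappa)^2\,(\langle f\rangle+\delta\sup f) \label{F4}
\end{align}
for every bounded function $f\ge0$ of the pair.
\end{lem}

{\bf Proof:}
If $d=0$ take $p=\psi=0$ and $W=I$. Otherwise we first reduce the dimension
by a factor $r$. Let $k=\lceil d/r\rceil$, and let the columns of $\delta Y$
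be an $H$-orthonormal basis of $D$. Start from $H'=H$, and always use
coordinates in which the current $H'$ is the identity. Put
$R=(I+YY^T)^{-1}$. As $H'\preceq H$,
\begin{equation}
 z^TRz=\min_h\{\|z-Yh\|^2+\|h\|^2\}\le\dist_H(z,D)^2+\delta^2\|z\|_H^2.
 \label{ridge}
\end{equation}
Let ${\cal Q}=\{Q:\ 0\preceq Q\preceq I,\ \tr Q=k,\ \tr QR\le k/2\}$. Refine
$H'$ as long as some $Q\in{\cal Q}$ and some $\zeta$ satisfy (\ref{refine}).
Since $(I+Q)^{-1}\preceq I-Q/2$, each refinement lowers $\ln\det(I+Y^TH'Y)$
by at least $\frac12\tr Q(I-R)\ge k/4$. This quantity is nonnegative and
starts at $d\ln(1+\delta^{-2})$. Hence there are $\lesssim r$ refinements.

Suppose that ${\cal Q}\ne\emptyset$ when we stop. Apply the minimax theorem
to probability measures on $B$ on one side and pairs $(Q,\zeta)$ on the
other. It gives a random $p\in B$ with
\[
 \langle p^TQp\rangle-\Gamma\langle((p^Tz)^2-1)_+\rangle\ge\kappa
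 \qquad\forall Q\in{\cal Q},\ \|z\|=1.
\]
With $\Sigma=\langle pp^T\rangle$ and (\ref{crude}) we obtain
\begin{equation}
 \tr Q\Sigma\ge\kappa\quad\forall Q\in{\cal Q},\qquad
 \langle((p^Tz)^2-1)_+\rangle\le\delta\quad\forall\,\|z\|\le1. \label{flat}
\end{equation}
If ${\cal Q}=\emptyset$, then (\ref{flat}) holds for $p=0$.

The matrix $(k/\kappa)\Sigma+2R$ has fewer than $k$ eigenvalues below one.
Otherwise the projector $Q$ onto $k$ such eigenvectors would lie in
${\cal Q}$ and have $\tr Q\Sigma<\kappa$. Let $P$ project onto the
eigenvectors with eigenvalue below one, and let $\Pi$ project onto $D$, both
orthogonally. Define
\[
 S=\frac k\kappa\Sigma+2R+P\succeq I,\qquad
 \psi=\frac k\kappa\Pi S^{-1}p,\qquad
 W=I-\Pi+\Pi S^{-1}(2R+P).
\]
Then (\ref{F1}) holds. We have
$\langle\psi\psi^T\rangle\preceq(k/\kappa)\Pi$, which gives (\ref{F3}). For a
unit vector $h$ we have $\psi^Th=(k/\kappa)p^Tz$ with $z=S^{-1}\Pi h$ and
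$\|z\|\le1$, so (\ref{flat}) gives (\ref{F4}). The range $D'$ of
$\Pi S^{-1}P$ has dimension less than $d/r$. By (\ref{ridge}),
\begin{equation}
 \dist_{H'}(Wz,D')\le3\dist_H(z,D)+2\delta\|z\|_H,\qquad
 \|Wz\|_{H'}\le4\|z\|_H. \label{onestage}
\end{equation}

Repeat the construction with $(H',D')$. The subspace becomes zero after
$q\le1+20/\eta$ stages. Substituting each identity into the next gives
\[
 I=\sum_{s=1}^q\langle W_q\cdots W_{s+1}\psi_s\,p_s^T\rangle+W_q\cdots W_1.
\]
Take $W=W_q\cdots W_1$ and $(p,\psi)=(p_s,\,qW_q\cdots W_{s+1}\psi_s)$ with
$s$ uniform. Since $q$ is bounded, (\ref{onestage}) gives (\ref{F2}) and
shows that (\ref{F3}) and (\ref{F4}) are preserved.
\qed

We call the output of this lemma a {\it frame}.

\subsection{An ideal process}

Fix a probability distribution on instances, the {\it prior}, and draw an
instance from it. We describe a process which has free access to the instance
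and from time to time {\it reveals} some pairs $(i,a_i)$. Section~\ref{Sim}
will simulate it with few passes.

The {\it history} consists of the revealed pairs and of some independent
random integers introduced below. Let $\nu$ be the conditional law of $y^*$
given the history, and let $\bar y$ be its mean. Then $\bar y$ is a
martingale, and every point in the support of $\nu$ satisfies all revealed
constraints. We write $\|p\|_\nu=\sum_y\nu(y)|p^Ty|$.

The process records {\it checkpoints} $(\nu_t,y_t,\lambda_t)$, consisting of
the current $\nu$, the current $\bar y$ and a weight $\lambda_t\le1$. It
stops with failure rather than record more than $m$ of them. Its output is
$\sum\lambda_ty_t/\sum\lambda_t$. The {\it credit} of constraint $i$ is
\[
 \sigma_i=\eps+\sum_t\lambda_t\big((a_i^Ty_t)_++\eps\big),
\]
summed over the checkpoints so far. Put $F=\log_2(3n)$. A weight $\lambda$ is
{\it safe} at a given moment if $-\lambda a_i^T\bar y\le\sigma_i/(2F)$ for
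all $i$.

Two things happen immediately after checkpoint $t$ is recorded.
\begin{itemize}
\item Draw ${\cal O}(L)$ vectors $\sum_y\nu_t(y)C_y\,y$ with independent
standard Cauchy coefficients $C_y$. The inner product of $a_i$ with such a
vector is Cauchy with scale $\|a_i\|_{\nu_t}$. So the median $\mu_i$ of the
absolute inner products is within a factor $2$ of $\|a_i\|_{\nu_t}$, except
with probability $(mn)^{-3}$. Draw $\xi$ uniformly from $[0,\eps]$, and
{\it flag} $i$ if $\mu_i>4a_i^Ty_t+\xi$.
\item Give each index the mass $2^{\mbox{\scriptsize number of its flags}}$.
Draw ${\cal O}(m^3L)$ independent indices in proportion to their masses and
reveal them. Such a sample is also revealed at the very start.
\end{itemize}

The basic procedure is the following, with $\beta=4F\ln(2n)$.

{\bf Run$(0,\lambda)$.} While the conditional probability, given the history,
that $\lambda$ is unsafe exceeds $m^{-2}$, {\it draw} an index $i$ with
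probability proportional to $\exp(v_i)$, where
\[
 v_i=-\beta\lambda\,a_i^T\bar y/\sigma_i,
\]
and reveal it. Then record a checkpoint of weight $\lambda$.

Every other checkpoint will have weight $\lambda_{\min}$, the largest power
of two not exceeding $\min\{\eps/(2F),1/(2T_J)\}$. This weight is always
safe.

\begin{lem}
\label{correct}
With probability $1-{\cal O}(1/m)$ the following hold. No index is flagged
more than $F$ times. If $i$ is not flagged at $t$, then
\begin{equation}
 a_i^Ty_t\ge-\eps/4,\qquad \|a_i\|_{\nu_t}\le8\big((a_i^Ty_t)_++\eps\big).
 \label{unflag}
\end{equation}
If $\sum\lambda_t\ge1$, the output satisfies (\ref{goal}).
\end{lem}

{\bf Proof:}
With the stated probability all $\mu_i$ are accurate and all checkpoints are
recorded with safe weights. By a union bound over $\G$ we may also assume
that each $y\in\G$ which satisfies a sample violates at most a fraction
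$1/(4m^2)$ of the mass from which that sample was drawn. Inequalities
(\ref{unflag}) follow from the flagging rule.

If $i$ is flagged at $t$, then $\|a_i\|_{\nu_t}>2a_i^Ty_t$, and hence
$\sum_y\nu_t(y)(-a_i^Ty)_+>\|a_i\|_{\nu_t}/4$. The linear functions with the
norm $\|\cdot\|_{\nu_t}$ have an Auerbach basis $b_1,\dots,b_{m'}$,
$m'\le m$. These are unit vectors in terms of which every unit vector has
coefficients in $[-1,1]$. Thus
$|a_i^Ty|/\|a_i\|_{\nu_t}\le\sum_s|b_s^Ty|$, and the right-hand side has
$\nu_t$-mean at most $m$. The flagged fraction of the mass is therefore at
most $4\cdot m\cdot1/(4m^2)=1/m$. The total mass never exceeds
$n(1+1/m)^m\le3n$, which bounds the number of flags.

Write $\lambda_\Sigma=\sum\lambda_t$. Credits only grow, so by safety the
flagged checkpoints contribute at least $-\sigma_i/2$ to the negative terms
of $\sum\lambda_ta_i^Ty_t$. Consequently
\[
 \sum_t\lambda_ta_i^Ty_t\ \ge\ (\sigma_i-\eps-\eps\lambda_\Sigma)
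 -\sigma_i/2-\eps\lambda_\Sigma/4\ \ge\ -3\eps\lambda_\Sigma .
\]
\qed

\begin{lem}
\label{draws}
The expected total number of draws in all calls of Run$(0,\cdot)$ is
${\cal O}(m^4L^2)$.
\end{lem}

{\bf Proof:}
If $\lambda$ is unsafe, then $\max_iv_i>2\ln(2n)$. With probability at least
$1/2$ the drawn index then has $v_i>\ln(2n)$, and so
$a_i^T\bar y\le-\eps/(4F)\le-\delta$. Hence, given the history, each draw
reveals a vector $a$ with $a^T\bar y\le-\delta$ with probability at least
$1/(2m^2)$.

Let $N=\ln(|\G|/\delta)$ and $h(y)=\nu(y)^{1-1/N}$. Considering separately
$\nu(y)\ge e^{-2N}$ and $\nu(y)<e^{-2N}$ gives
$\nu\le h\le e^2\nu+e^{-N}$. Let $Z$ be the Minkowski sum of the ball of
radius $\delta$ and the segments $h(y)[-y,y]$, and put $\Phi=\ln\vol Z$. This
potential stays in an interval of length ${\cal O}(mL)$. By the
Brunn--Minkowski inequality it is concave in $h$.

Let $w(a)=\max_{z\in Z}a^Tz$. Chords of $Z$ parallel to $y$ have length at
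most $2w(a)\|y\|/|a^Ty|$, and adding $\tau[-y,y]$ lengthens each by
$2\tau\|y\|$. Therefore
\[
 g(y):=h(y)\frac{\partial\Phi}{\partial h(y)}\ \ge\ \frac{h(y)|a^Ty|}{w(a)}.
\]
Suppose that $\|a\|\le1$ and $a^T\bar y\le-\delta$. Then
$w(a)\le e^2\|a\|_\nu+2\delta\le10\|a\|_\nu$, and the points with $a^Ty<0$
carry at least half of $\|a\|_\nu$. So the sum of $g$ over these points is at
least $1/20$.

A revelation multiplies $\nu(y)$ by a random factor $\rho(y)$ of mean one,
and $\rho(y)=0$ if $y$ violates a revealed constraint. We have
$\rho^{1-1/N}\le1+(1-1/N)(\rho-1)-{\bf 1}_{\rho=0}/N$. By concavity, the
expected decrease of $\Phi$ is at least
$N^{-1}\E\sum_{\rho(y)=0}g(y)$. This is nonnegative for every revelation and
is at least $1/(40m^2N)$ for a draw. Since $N={\cal O}(mL)$, the claim
follows.
\qed

The last lemma of this subsection controls the test vectors.

\begin{lem}
\label{mart}
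Let $u$ be determined by the history at a stopping time, and suppose that
$\|u\|_\nu\le1$ at that time and $\|u\|\le1/\eps$. From then on let
$M=u^T\bar y$, and let $M^*$ be the running maximum of $\max\{1,|M|\}$. Then,
conditionally on that history and for all later stopping times
$\tau_0\le\tau_1\le\cdots$,
\[
 \E M^*_\infty\lesssim1,\qquad
 \E\sum_s\frac{(M_{\tau_{s+1}}-M_{\tau_s})^2}{M^*_{\tau_{s+1}}}\lesssim1 .
\]
\end{lem}

{\bf Proof:}
Doob's inequality gives $\Pr(\sup|M|\ge x)\le1/x$, and $|M|\le1/\eps$.
Integration gives the first bound. The function
$\varphi(x)=(1+|x|)\ln(1+|x|)-|x|\ge0$ has $\varphi''=1/(1+|x|)$. By Taylor's
formula and optional stopping, the second expectation is at most
$4\E\varphi(u^Ty^*)\le8\ln(1+1/\eps)$.
\qed

\subsection{Analysis of the recursion}

The process keeps $K=\Theta(J^2L)$ {\it tracks}. Each track has a current
matrix, initially $H_0$, and a stack of frames. For $1\le j\le J$ and a power
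of two $\lambda>\lambda_{\min}$ we define the following procedure.

{\bf Run$(j,\lambda)$.}
\begin{enumerate}
\item On each track let $H$ be the current matrix, and choose a subspace $D$
by the rule given below.
\item In a first {\it phase}, record $T_j$ checkpoints of weight
$\lambda_{\min}$.
\item Perform one further phase for each
$\lambda'=2\lambda_{\min},4\lambda_{\min},\dots,\lambda$.

On each track take a {\it reference} checkpoint $t$ uniformly among the first
$T_j$ checkpoints of weight $\lambda'/2$ of the preceding phase. Put
\[
 \Lambda=\frac{T_j\lambda'}{320J},\qquad
 B=\{p:\ \|p\|\le1/\eps,\ \Lambda\|p\|_{\nu_t}\le1\}.
\]
Apply Lemma~\ref{frame} to $H$, $B$, $D$ and $\kappa=r^8T_j$. Install the
result as the frame of level $j$, and make $H'$ the current matrix.

Call Run$(j-1,\lambda')$ repeatedly until at least $T_j$ checkpoints of
weight $\lambda'$ have been recorded in this phase. Then remove the frames of
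level $j$.
\end{enumerate}
The ranks of the reference checkpoints are independent across tracks. They
are drawn, and added to the history, when the preceding phase begins, but
they are not used during that phase. Each reference is thus a stopping time,
and its frame is determined by the history at that time.

The process calls Run$(J,1/T_J)$ until one call ends without being aborted
under the rules below. At that point $\sum\lambda_t\ge1$. Note that
$\Lambda\le1$ throughout.

{\bf Transport.} When a frame with matrix $W$ is installed, we replace $\psi$
by $W\psi$ in all higher frames of its track. This is undone, and the
previous matrix restored, when the frame is removed. By (\ref{F2}), transport
increases $\|\psi\|$ and $\|\langle f\psi\psi^T\rangle\|$, measured with the
current matrix, only by factors $\lesssim1$. By (\ref{F1}), during a call of
level $0$ each track satisfies
\begin{equation}
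 I=\sum_{l=1}^J\langle\psi_l\,p_l^T\rangle+W_1\cdots W_J . \label{ident}
\end{equation}

{\bf Clocks and aborts.} Consider a frame of level $l$. For each of its test
vectors let $M=\Lambda p^T\bar y$, and let $M^*$ be as in Lemma~\ref{mart},
started at the reference. The {\it clock} of the frame is the nondecreasing
process
\[
 U=\big\langle M^*\,(1+\|\psi\|_{H'}^2/T_l^{2\alpha-1})\big\rangle,
\]
where $\psi$ and $H'$ are taken before any transport. After each revelation
and each installation, a running call of level $j\ge1$ is {\it aborted},
together with the calls below it, if
\begin{itemize}
\item[(a)] one of its own frames has $U>\Xi$, or
\item[(b)] the clock of an installed frame of level $l>j$ has advanced by more
than $T_j/T_l$ since the call began.
\end{itemize}
The frames of an aborted call are removed, but its checkpoints are kept.

We show below that $\dim D\le r^4T_l^\alpha$ at level $l$. Then (\ref{F3})
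and Lemma~\ref{mart} give $\E U_\infty\lesssim1$ for every frame. A call
creates $\lesssim1$ frames. By Markov's inequality we can fix $\Xi\lesssim1$
so that, given the history at its start, a call is aborted by rule (a) with
probability at most $1/2$.

{\bf The choice of $D$.} At level $J$ we take $D=\R^m$. For a frame of level
$l$ and $1\le j<l$, let $M^*_j$ be the value of $M^*$ at the start of the
current call of level $j$. Let $M_l^*=0$, and let $M_0^*$ be the present
value. Put
\[
 f_j=M_j^*-M_{j+1}^*,\qquad \Psi_{lj}=\langle f_j\psi\psi^T\rangle
 \qquad(0\le j<l).
\]
At level $j<J$ we let $D$ be spanned by the eigenvectors of $\Psi_{lj}H$ with
eigenvalue above $rT_l^3$, for all frames $l>j$ of the track. These are the
directions in which the test vectors have grown most since the enclosing call
began.

\begin{lem}
\label{move}
At level $j$ we always have $\dim D\le r^4T_j^\alpha$. Moreover, consider two
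moments of one call Run$(0,\lambda)$ which has not been aborted, and mark
values at the earlier moment by a prime. If every installed frame, of level
$l$ say, satisfies
\begin{equation}
 \langle(M-M')^2/M^*\rangle\le\frac1{r^2T_l}, \label{anchor}
\end{equation}
then $\|\bar y-\bar y'\|_H\lesssim1/(\lambda\sqrt r)$ for the current matrix
$H$ of every track.
\end{lem}

{\bf Proof:}
The dimension bound holds at level $J$. Suppose that it holds at the levels
$l>j$. The running call of level $j+1$ has not been aborted. Rule (a) if
$j+1=l$, and rule (b) otherwise, therefore bound the part of the clock due to
$f_j$ by $\lesssim T_{j+1}/T_l$. In (\ref{F4}) we have
$d/\kappa\le T_l^{\alpha-1}$ and $\delta\sup f_j\le\delta/\eps\le1/T_l$.
Hence
\begin{equation}
 \tr(\Psi_{lj}H)\lesssim T_l^{2\alpha-2}\,T_{j+1},\qquad
 \|\Psi_{lj}\|_H\lesssim T_l^{2\alpha-3}\,T_{j+1}. \label{twobounds}
\end{equation}
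If $T_{j+1}\le T_l^\gamma$, the second bound is $\lesssim T_l^3$ by
(\ref{expo}), and frame $l$ contributes nothing to $D$. Otherwise
$T_l<T_{j+1}^\alpha$. By the first bound and (\ref{expo}), the number of
eigenvectors it contributes is
\[
 \lesssim T_l^{2\alpha-5}\,T_{j+1}\le T_{j+1}^{\alpha(2\alpha-5)+1}
 =T_{j+1}^\alpha\le r^3T_j^\alpha .
\]
This proves the dimension bound.

Let $1\le j<l$. In Step 1 at level $j$, every point of the ellipsoid
$\{\Psi_{lj}^{1/2}h:\|h\|\le1\}$ has squared $H$-distance at most $rT_l^3$
from $D$, and squared $H$-norm $\lesssim T_l^{2\alpha-2}\le m^4$. By
(\ref{F2}), $\|\Psi_{lj}\|\lesssim rT_l^3$ after transport at level $j$, and
later transports preserve this. For $j=0$ the same bound follows from the
second estimate in (\ref{twobounds}), because $T_1=r$ and $2\alpha-3<3$.
Since $M^*=\sum_jf_j$, during a call of level $0$ we have
$\|\langle M^*\psi\psi^T\rangle\|_H\lesssim rT_l^3$.

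Let $z=\bar y-\bar y'$. A frame of level $l$ has
$\Lambda\ge T_l\lambda/(320J)$. The Cauchy--Schwarz inequality gives
\[
 \|\langle\psi\,p^Tz\rangle\|_H\le\frac1\Lambda
 \|\langle M^*\psi\psi^T\rangle\|_H^{1/2}
 \Big\langle\frac{(M-M')^2}{M^*}\Big\rangle^{1/2}
 \lesssim\frac{\sqrt{rT_l^3}}{T_l\lambda\cdot r\sqrt{T_l}}
 =\frac1{\lambda\sqrt r}.
\]
Also $\|W_1\cdots W_Jz\|_H\lesssim\delta/\eps$, because $D=\R^m$ at level
$J$. Now apply (\ref{ident}).
\qed

\begin{lem}
\label{calls}
The expected number $N_j$ of calls of level $j$ satisfies
$N_j\lesssim T_J/T_j$.
\end{lem}

{\bf Proof:}
We have $N_J\le2$. For $j<J$ we classify the calls of level $j$ by how they
end. A completed call records at least $T_j$ checkpoints of the requested
weight. So each phase of level $j+1$ contains at most $r$ completed calls,
and at most one call which is aborted together with its parent. Calls of
level $j$ occupy disjoint time intervals. Hence a frame of level $l>j$ aborts
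at most $\Xi T_l/T_j+1$ of them by rule (b). Each call is aborted by rule (a)
with conditional probability at most $1/2$, so these aborts at most double
the expected count. Thus
\[
 N_j\lesssim rN_{j+1}+\sum_{l>j}N_l\,T_l/T_j .
\]
The claim follows by downward induction, since $J$ is bounded.
\qed

The expected number of checkpoints is therefore
$\lesssim\sum_jN_jT_j\lesssim T_J\le m/r^{19}$. So the limit of $m$
checkpoints is reached with probability at most $1/r$.

\begin{lem}
\label{cover}
With probability $1-{\cal O}(1/m)$, at every draw and for every $i$, the
vector $a_i/\sigma_i$ lies in the bodies of all installed frames on more than
half of the tracks.
\end{lem}

{\bf Proof:}
Consider the $T_j$ candidate references, of weight $\lambda'/2$, at the end
of a phase. By the definition of $\sigma_i$, at most $T_j/(20J)$ of them have
$(a_i^Ty_t)_++\eps>40J\sigma_i/(T_j\lambda')$. As long as the conclusions of
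Lemma~\ref{correct} hold, $i$ is flagged at no more than $F\le T_j/(20J)$ of
them. For all the others (\ref{unflag}) gives
$\Lambda\|a_i\|_{\nu_t}\le\sigma_i$, so that $a_i/\sigma_i\in B$. This
remains true when $\sigma_i$ grows.

The ranks were not used during the phase, so they are independent of its
outcome. By Hoeffding's inequality, fewer than $K/(3J)$ tracks choose a
reference which is bad for $i$, except with probability $(mn)^{-3}$. There
are at most $Jm$ completed phases. Take a union bound over these and over
$i$, and add the bad tracks of the $J$ levels.
\qed

\subsection{Analysis of the simulation}
\label{Sim}

Checkpoints, frames, clocks and aborts are functions of the prior and the
history, so they need no access to the matrix. It remains to reproduce the
revelations. The algorithm makes passes of three kinds.
\begin{enumerate}
\item At each checkpoint it makes passes with $y_t$ and with the Cauchy
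vectors.
\item When a frame is installed, it makes passes with the vectors $Q^{1/2}g$
of Lemma~\ref{decode}, for each refinement.
\item At the start of a call of level $0$ it makes a pass with $\bar y$ and
calls this moment the {\it anchor}. Before each draw it checks
(\ref{anchor}) against the latest anchor, and sets a new anchor if the check
fails.
\end{enumerate}
The Gaussian vectors and the results of passes are never added to the
history. The ideal process is therefore independent of the Gaussian vectors.

\begin{lem}
\label{sim}
Fix the unrounded data and a prior. The algorithm can be coupled with the
ideal process for the rounded instance so that, except with probability
${\cal O}(1/m)$, they agree for the first $m^7$ draws, as long as the
conclusion of Lemma~\ref{cover} holds. Each revealed pair costs
${\cal O}(1)$ reads in expectation.
\end{lem}

{\bf Proof:}
Each coordinate of a Cauchy vector has scale at most one. With probability
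$1-{\cal O}(1/m)$ all these vectors have norm at most $(mn/\eps)^5$. The
passes of the first kind then give all $a_i^Ty_t$, all $\mu_i$ and
approximate credits $\hat\sigma_i$ with errors below $(\eps/mn)^{10}$.
Because of the uniform threshold $\xi$, all flags are reproduced with
probability $1-{\cal O}(1/m)$. The samples can therefore be drawn and read.

Consider a draw, and let $z=\bar y-\bar y'$, where $\bar y'$ belongs to the
latest anchor. Put $u=a_i^0/(2\hat\sigma_i)$. This is within distance $1/2$
of $a_i/(2\sigma_i)$, and every body contains the unit ball. So $u$ lies in
every body which contains $a_i/\sigma_i$. The matrix of a track arises from
$\lesssim r$ refinements. Apply Lemma~\ref{decode} to $u$ and $z$ on each
track, and take the median over the tracks. By Lemmas~\ref{move}
and~\ref{cover} its error is $\lesssim1/(\lambda\sqrt r)$. The union bound
over columns, tracks and draws costs $nKm^72^{-r}={\cal O}(1/m)$.

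Together with the pass at the anchor this gives numbers $\hat v_i$ with
$|\hat v_i-v_i|\le1$ for all $i$, since $\beta\lesssim1$. Propose $i$ with
probability proportional to $\exp(\hat v_i)$. Read the column, compute $a_i$,
$\sigma_i$ and $v_i$ exactly, and accept with probability
$\exp(v_i-\hat v_i-1)\ge e^{-2}$. The accepted index has exactly the law of
the ideal draw. Rejected columns are not added to the history.
\qed

We can now state the complexity result.

\begin{teo}
\label{main}
For every $\eta>0$ there is a constant $C$ with the following property. For
all $m,n$ and $\eps\in(0,1/10)$ there is a randomized algorithm, with exact
and unrestricted computation between accesses, which finds an $\eps$-solution
of every linear program satisfying (\ref{norm}) with probability at least
$2/3$. It uses at most
\[
 m^{3-\sqrt7+\eta}\,\ln^C(mn/\eps)\ \mbox{ passes}
 \qquad\mbox{and}\qquad
 {\cal O}\big(m^4\ln^4(mn/\eps)\big)\ \mbox{ column reads.}
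\]
In particular, if $n$ and $1/\eps$ are bounded by a fixed polynomial in $m$,
then ${\cal O}(m^{0.355})$ passes suffice.
\end{teo}

{\bf Proof:}
Fix a prior. The number of passes prescribed above is a function of the ideal
process, and we bound its expectation by Lemma~\ref{calls}. The first kind
contributes $\lesssim T_J$. A frame of level $l$ needs
$\lesssim r\cdot r^8T_l\cdot r^5$ passes of the second kind. Anchors are
stopping times, so by Lemma~\ref{mart} the frame causes $\lesssim r^2T_l$
failures of (\ref{anchor}) in expectation. There are also $N_0$ initial
anchors. The expected number of frames of level $l$ is $\lesssim T_J/T_l$.
The expected total is thus $\lesssim r^{14}T_J\le r^{15}m^\gamma$.

Call a run of the ideal process successful if it ends with
$\sum\lambda_t\ge1$, satisfies the conclusions of Lemmas~\ref{correct}
and~\ref{cover}, prescribes at most $r^{16}m^\gamma$ passes, and reveals
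${\cal O}(m^4L^2)$ pairs. A history which is impossible under the prior
counts as a failure. By these lemmas, Lemma~\ref{draws} and Markov's
inequality, the probability of success, averaged over the prior, is at least
$0.9$.

This holds for every prior on a finite set of instances. By the minimax
theorem, some finite mixture of these processes succeeds with probability at
least $0.85$ on {\it every} instance. The algorithm picks a process from this
mixture and simulates it, stopping if a budget is exceeded. By
Lemma~\ref{sim}, and Markov's inequality for the reads, it achieves
(\ref{goal}) with probability at least $2/3$, using $r^{16}m^\gamma$ passes
and ${\cal O}(m^4L^2)$ reads.

The reduction of Section~\ref{Back} multiplies both counts by
${\cal O}(L^2)$ and changes $\eps$ by a constant factor. Finally,
$r^{20}m^\gamma\le2^{20}m^{\gamma+\eta}L^{20C_0}$.
\qed

\section{Practical aspects of inexact pricing}
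\label{Prac}

Theorem~\ref{main} measures information and is not a running time bound. The
algorithm manipulates distributions on exponentially large sets, and we have
only shown that a suitable mixture of priors exists. It also keeps the
results of its passes, which takes $n$ numbers per pass.

The theorem has further limits. It returns an approximate dual solution and
does not construct a primal one. The dependence on $\ln(1/\eps)$ is
polynomial, with a degree which grows as $\eta$ decreases, whereas IPMs have
a linear dependence. The gain over $\sqrt m$ therefore holds when
$\ln(n/\eps)$ is at most a small power of $m$. The column reads are essential
to the argument, so nothing follows for methods which see $A$ only through
Newton systems. We do not claim that the exponent $3-\sqrt7$ is optimal.

One feature may be useful in implementable methods. The estimated slacks
never enter the iterates. They only decide which columns to inspect, and the
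acceptance test removes their error exactly. For this reason one batch of
random passes can be reused for many adaptively chosen steps.

\section{Conclusions}
\label{Concl}

Inexact Newton directions make each iteration of an IPM cheaper but leave at
least one full pricing pass per iteration. We have shown that this cost is
not forced by the problem. With randomization, polynomially many column reads
and unrestricted computation, a normalized dual linear program can be solved
to accuracy $\eps$ with $m^{3-\sqrt7+\eta}$ passes, up to factors
polylogarithmic in $mn/\eps$. In particular, no lower bound of order
$\sqrt m$ on passes can hold in this model at polynomial size and accuracy.
It remains open whether the same exponent can be reached in polynomial time,
and what the optimal exponent is.

\end{document}
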